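# Exact $D^2$-Sampling Cannot Be Dequantized

Claude

*Autonomous unpublished manuscript*

## Abstract

$D^2$-sampling, the basic step of $k$-means++, selects one of $N$ points in $\mathbb R^d$ with probability proportional to its squared distance from a set of $k$ centers. Shah and Jaiswal gave a quantum algorithm for this step and dequantized it. Their samplers are either approximate or pay a factor of $d$. We ask what exactness costs, and determine the answer up to logarithmic factors. For data with aspect ratio $\zeta$, an exact sample takes $\tilde\Theta(\zeta\sqrt k)$ expected time with QRAM and $\tilde\Theta(\zeta k\sqrt d)$ expected time with classical sample-query access, once $d\gtrsim\zeta^2\log k$. The gap is therefore exponential in the dimension dependence, already for two centers and constant aspect ratio. It persists against every classical data structure that stores the points separately, whatever its preprocessing time. The proof uses a quantitative strengthening of the Gaussian noise correlation inequality of Chakrabarti and Regev. As an application, we obtain an exact quantum implementation of $k$-means++ with expected time $\tilde O(\zeta k^{3/2})$, where the earlier approximate one takes $\tilde O(\zeta^2k^2)$.

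## 1 Introduction

Let $V=\{v_1,\dots,v_N\}\subset\mathbb R^d$ be a dataset, which we also view as a matrix with rows $v_i$. The $k$-means cost of a center set $C$ is
$$\Phi(V,C)=\sum_i D^2(v_i,C),\qquad D(v,C)=\min_{c\in C}\|v-c\|,$$
and $OPT_k$ is the least cost achievable with $k$ centers. The *$D^2$ distribution* gives index $i$ probability $D^2(v_i,C)/\Phi(V,C)$. The $k$-means++ algorithm [AV07] picks its first center uniformly and each later center from this distribution. Its expected cost is $O(\log k)\cdot OPT_k$. The same holds for *noisy* $k$-means++, in which each probability may be off by a small constant relative error [GÖR23].

Shah and Jaiswal [SJ25] studied $k$-means++ when $V$ is stored in the tree data structure of [KP17]. A quantum algorithm reads this structure through QRAM. A classical algorithm uses it for *sample-query (SQ) access* [Tan19]: it can read entries and norms, and can sample a row, or a coordinate of a row, according to squared magnitude. They obtained a noisy quantum implementation with running time $\tilde O(\zeta^2k^2)$ and a noisy classical one with running time $\tilde O(\zeta^6k^2)$. Their only implementation with the true distribution reads whole vectors and takes time $\tilde O(\zeta^2k^2d)$.

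This suggests the following question. *How much of a vector must be read to sample from the $D^2$ distribution exactly, and does dequantization survive this requirement?* Computing a distance exactly takes $\Omega(d)$ queries even on a quantum computer, but a sampler need not compute any distance.

**The setting.** We normalize as in [SJ25]. Any two data points are at distance at least $1$, and all distances and norms are at most a known number $\zeta$. The centers $c_1,\dots,c_k$ are data points given by their indices, and $k\le N/2$. Our upper bounds hold with $\zeta^2$ replaced by
$$\beta=\frac{\|V\|_F^2+N\|c_1\|^2}{\Phi(V,C)}\in[1/2,\,4\zeta^2],$$
which the algorithms need not know. The notation $\tilde O$ hides powers of $\log(Nd\zeta)$.

Our first result is that exactness costs a quantum algorithm only logarithmic factors.

**Theorem 1.** *Given QRAM access to $V$, a quantum algorithm outputs an index with exactly the $D^2$ distribution in expected time $\tilde O(\sqrt{\beta k})\le\tilde O(\zeta\sqrt k)$.*

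Classically, the factor $d$ can be lowered to $\sqrt d$.

**Theorem 2.** *Given SQ access to $V$, a classical algorithm outputs an index with exactly the $D^2$ distribution in expected time $\tilde O\big(k(\beta+\sqrt{\beta d})\big)$. For $0<\delta\le1/2$, all probabilities can be matched within a factor $1\pm\delta$ in expected time $\tilde O(k\beta/\delta)$.*

The remaining $\sqrt d$ cannot be removed, even by changing the data structure. A *row-wise data structure* with word size $w$ encodes each point separately in a table of at most $2^w$ cells of $w$ bits. The encoding may take any amount of time, and may use a random seed shared by all tables and the sampler. The sampler knows all norms, computes for free, and pays one *probe* for each cell it reads. The tables could, for instance, hold the SQ trees of the rows together with random projections at every accuracy. Some restriction of this kind is needed, because an unrestricted structure could store all pairwise distances.

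**Theorem 3.** *There are constants $K,\delta_0>0$ such that the following holds for $k\ge2$, $N=3k$, $\zeta=4$, $d\ge K\log k$ and $0\le\delta\le\delta_0$. Suppose a classical algorithm with a row-wise data structure samples within total variation distance $\delta$ of the $D^2$ distribution on every input. Then on some input its expected number of probes is*
$$\Omega\left(\frac kw\cdot\min\left\{\frac1\delta,\ \sqrt{\frac d{\log k}}\right\}\right).$$
*The bound $\Omega(\min\{1/\delta,\sqrt d\}/w)$ also holds for sampling the ordered output of $k$-means++ with three centers on six points.*

In the two access models of [SJ25], our algorithms are optimal in all parameters at once, up to logarithms.

**Theorem 4.** *There are constants $K,\delta_0>0$ such that the following holds for $k\ge3$, $N=3k$, $\zeta\ge6$, $d\ge K\zeta^2\log k$ and $0\le\delta\le\delta_0$. In the worst case over inputs, $D^2$-sampling within total variation distance $\delta$ requires*

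1. *$\Omega\big(k\min\{\zeta^2/\delta,\ \zeta\sqrt{d/\log k}\}\big)$ expected SQ queries, and*
2. *$\Omega(\zeta\sqrt k)$ expected QRAM queries.*

**Scope of the separation.** The exponential gap concerns expected time, the usual measure for rejection samplers. It is a gap for sampling rather than for clustering quality, since noisy $k$-means++ already has the $O(\log k)$ guarantee. Our algorithms treat real arithmetic, uniform random reals and rotation gates as exact. The lower bounds do not exploit infinite precision: they reach full strength at $\delta=d^{-1/2}$.

### 1.1 Comparison with Previous Work

The table lists running times for all $k$ rounds of $k$-means++. Here $\beta_k=\|V\|_F^2/OPT_k\le4\zeta^2$. For centered data, $\beta_k$ is the ratio $OPT_1/OPT_k$ used by Shah, Agrawal and Jaiswal [SAJ25].

| Access | Distribution | Previous | This work (expected time) |
|---|---|---|---|
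| QRAM | exact | noisy only: $\tilde O(\zeta^2k^2)$ [SJ25] | $\tilde O(\sqrt{\beta_k}\,k^{3/2})$ |
| SQ | exact | $\tilde O(\zeta^2k^2d)$ [SJ25], $\tilde O(\beta_kk^2d)$ [SAJ25] | $\tilde O(k^2(\beta_k+\sqrt{\beta_kd}))$ |
| SQ | noisy | $\tilde O(\zeta^6k^2)$ [SJ25] | $\tilde O(\beta_kk^2)$ |

**Pre-processing.** We use the data structure of [SJ25] unchanged. Its $O(Nd)$ construction time is left out of the table.

**Runtime.** Methods based on approximate nearest neighbors [CLN+20, SAJ26] achieve a better dependence on $k$. They distort the sampling probabilities by constant factors, so they do not address exact or high-precision sampling.

### 1.2 Related Work

Quantum $D^2$-sampling appears in [KLLP19], and [CDLT23] suggests revisiting it with newer techniques. Chia et al. [CGL+22] asked whether dequantized linear algebra can have logarithmic dependence on the precision when only samples are required. Theorem 3 answers the corresponding question for $D^2$-sampling negatively. Mande and Shao [MS24] introduced communication arguments for SQ lower bounds. For linear systems, an exponential separation is known for sparse matrices [GL24] and a quartic one for dense matrices [CHKO26].

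Our algorithms combine several known ideas:

- The proposal distribution comes from [SJ25, SAJ25].
- Refining an estimate only until it can be compared with a uniform random number is a standard simulation technique [Dev86, KCW14].
- The nested amplitude amplification follows [HMW03, Amb12, AKV23].
- The removal of the last small error is the rejection step of Göbel, Liu, Manurangsi and Pappik [GLMP24].

It is also known from the study of Bernoulli factories that nonsmooth functions of a coin's bias are expensive to simulate [NP05], and that quantum coins can help [DJR15].

The comparison of the three correlations $-\rho,0,\rho$ in our lower bound is due to Chakrabarti and Regev [CR12]. Section 3 discusses their inequality and related ones.

## 2 Exact Quantum (Inspired) $D^2$-Sampling

This section outlines the algorithms. The proofs are in Appendices A–C.

In both access models we can cheaply sample a distribution $\pi$ on $[N]$ and flip a coin for each point $i$ and center $j$. The biases $a_{ij}$ of these coins satisfy
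$$\pi_ia_i\propto D^2(v_i,C),\qquad\text{where } a_i=\min_ja_{ij}.$$
Put $s_i=\sqrt{a_i}$. Draw $i\sim\pi$, draw $u\in[0,1]$ with density $2u$, and accept if $u<s_i$. An accepted index has exactly the $D^2$ distribution. So we need the result of one comparison, and not the value of $s_i$.

The comparison is built from a routine $\mathsf{Test}(i,\theta,h)$. With high probability it accepts if $s_i\ge\theta$ and rejects if $s_i\le\theta-h$. It costs $\tilde O(\sqrt k/h)$ quantumly and $\tilde O(k/h^2)$ classically.

> **Algorithm 1:** $\mathsf{Compare}(i,u)$
>
> 1. For $\ell=1,\dots,L$:
>    - Set $h=2^{-\ell}$ and $\theta=h\lfloor u/h\rfloor$.
>    - If $\mathsf{Test}(i,\theta+2h,h)$ accepts, return *yes*.
>    - If $\mathsf{Test}(i,\theta,h)$ rejects, return *no*.
> 2. (Round $L+1$.) Read $v_i$ and all centers, compute $s_i$, and return *yes* if and only if $u<s_i$.

The tests occasionally err. Their effect on the output distribution is tiny and can be computed exactly, so a rarely executed slow step can cancel it.

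### 2.1 Quantum $D^2$-sampling

Resolution $h$ is needed only when $u$ lies within $O(h)$ of $s_i$, which has probability $O(h)$. A quantum test costs $\tilde O(\sqrt k/h)$, so every round has expected cost $\tilde O(\sqrt k)$. After logarithmically many rounds, reading whole vectors is rare enough to be affordable.

Plain rejection sampling would repeat this $O(\beta)$ times. To reach $\sqrt\beta$, we split the range of $u$ into geometric bands and discard hopeless pairs (index, band) in superposition. One Grover iteration follows each band. These iterations multiply all surviving amplitudes by the same number, so they introduce no bias.

### 2.2 Quantum inspired $D^2$-sampling

Classically, resolution $h$ is still needed with probability $O(h)$, but it now costs $\tilde O(k/h^2)$. The finest resolution therefore dominates. At $h\approx d^{-1/2}$ we may as well read the vectors, and this gives the factor $\sqrt d$. With one center, flipping the single coin would suffice. The dependence on $d$ comes entirely from the minimum over centers.

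### 2.3 Exact $k$-means++

**Corollary 1.** *The output sequence of $k$-means++ can be sampled exactly in expected time $\tilde O(\sqrt{\beta_k}\,k^{3/2})$ with QRAM, and $\tilde O(k^2(\beta_k+\sqrt{\beta_kd}))$ with SQ access. Noisy $k$-means++ takes expected time $\tilde O(\beta_kk^2)$ with SQ access. Moreover, $\beta_k\le4\zeta^2$.*

*Proof.* In every round, $\beta\le(\|V\|_F^2+N\|c_1\|^2)/OPT_k$. For a uniform $c_1$ this bound has mean $2\beta_k$. Apply Theorem 1 or 2 in each round, with a small constant $\delta$ in the noisy case, and use Jensen's inequality. Finally, $m$ points at pairwise distance at least $1$ have $1$-means cost at least $(m-1)/2$. Hence $OPT_k\ge(N-k)/2\ge N/4$. ∎

## 3 Lower Bounds

When two centers are tied, the $D^2$ distribution has a corner. Moving one center closer by $\rho$ changes the distribution by order $\rho$, while moving it away changes nothing. The second difference of some output probability is thus of order $\rho$. We show that a classical algorithm exchanging $T$ bits in expectation with that center's table can produce a second difference of only $O(\rho^2T)$. Hence $T=\Omega(1/\rho)$, and $\rho$ can be taken close to $d^{-1/2}$.

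Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $\gamma_\rho$ be the law of $(G,\rho G+\sqrt{1-\rho^2}\,G')$ for independent $G,G'\sim\gamma$.

**Theorem 5.** *For all measurable $A,B\subseteq\mathbb R^n$ and all $|\rho|<1$,*
$$\sqrt{\gamma_\rho(A\times B)\,\gamma_{-\rho}(A\times B)}\ \ge\ \big(\gamma(A)\gamma(B)\big)^{\frac{1+\rho^2}{1-\rho^2}}.$$

Chakrabarti and Regev [CR12, Theorem 3.5] bound the arithmetic mean of the two probabilities. They lose a small constant factor, for $\rho=O(n^{-1/2})$ and sets of measure at least $e^{-cn}$. Theorem 5 implies their statement and makes the loss linear in $\rho^2\log(1/\text{measure})$. We need this because the effect to be detected is only of size $\rho$.

The information bound of Hadar et al. [HLPS19] gives, through Pinsker's inequality, a first difference of $O(\rho\sqrt T)$. That is compatible with constant $T$ here. For origin-symmetric sets, the reverse hypercontractivity of Nakamura and Tsuji [NT24] gives a better exponent than ours; see also Fathi's related transport inequality [Fat18]. The sets arising from an algorithm have no such symmetry.

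## 4 Conclusion and Future Work

$D^2$-sampling with constant error can be dequantized with quadratic overhead, $\tilde\Theta(\zeta^2k)$ against $\tilde\Theta(\zeta\sqrt k)$. As the error decreases, the classical cost grows linearly in its inverse until it reaches $\tilde\Theta(\zeta k\sqrt d)$. The quantum cost stays the same up to logarithms.

Our bounds are tight for a single sample. We have not determined the optimal dependence on $k$ for a full run of $k$-means++, where rounds may share work. It would also be interesting to know whether near-linear joint preprocessing of all the points can remove the factor $\sqrt d$.

## References

- [AKV23] A. Ambainis, M. Kokainis, J. Vihrovs. Improved algorithm and lower bound for variable time quantum search. TQC 2023.
- [Amb12] A. Ambainis. Variable time amplitude amplification and quantum algorithms for linear algebra problems. STACS 2012.
- [AV07] D. Arthur, S. Vassilvitskii. k-means++: the advantages of careful seeding. SODA 2007.
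- [BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.
- [Bre91] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math., 1991.
- [BS04] H. Barnum, M. Saks. A lower bound on the quantum query complexity of read-once functions. JCSS, 2004.
- [CDLT23] A. Cornelissen, J. Doriguello, A. Luongo, E. Tang. Do you know what q-means? arXiv:2308.09701.
- [CGL+22] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. JACM, 2022.
- [CHKO26] S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.
- [CLN+20] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Fast and accurate k-means++ via rejection sampling. NeurIPS 2020.
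- [CR12] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
- [Dev86] L. Devroye. *Non-Uniform Random Variate Generation.* Springer, 1986.
- [DJR15] H. Dale, D. Jennings, T. Rudolph. Provable quantum advantage in randomness processing. arXiv:1509.06183.
- [Fat18] M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. arXiv:1806.06389.
- [Geb41] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. ZAMM, 1941.
- [GL24] A. Grønlund, K. G. Larsen. An exponential separation between quantum and quantum-inspired classical algorithms for linear systems. arXiv:2411.02087.
- [GLMP24] A. Göbel, J. Liu, P. Manurangsi, M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.
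- [GÖR23] C. Grunau, A. Özüdoğru, V. Rozhoň. Noisy k-means++ revisited. ESA 2023.
- [HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.
- [HMW03] P. Høyer, M. Mosca, R. de Wolf. Quantum search on bounded-error inputs. ICALP 2003.
- [KCW14] A. Korattikara, Y. Chen, M. Welling. Austerity in MCMC land: cutting the Metropolis–Hastings budget. ICML 2014.
- [KLLP19] I. Kerenidis, J. Landman, A. Luongo, A. Prakash. q-means: a quantum algorithm for unsupervised machine learning. NeurIPS 2019.
- [KP17] I. Kerenidis, A. Prakash. Quantum recommendation systems. ITCS 2017.
- [MS24] N. Mande, C. Shao. Lower bounds for quantum-inspired classical algorithms via communication complexity. arXiv:2402.15686.
- [NP05] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.
- [NT24] S. Nakamura, H. Tsuji. The functional volume product under heat flow. arXiv preprint, 2024.
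- [SAJ25] P. Shah, S. Agrawal, R. Jaiswal. A new rejection sampling approach to k-means++ with improved trade-offs. arXiv:2502.02085.
- [SAJ26] P. Shah, S. Agrawal, R. Jaiswal. Fast k-means seeding under the manifold hypothesis. arXiv:2602.01104.
- [SJ25] P. Shah, R. Jaiswal. Quantum (inspired) $D^2$-sampling with applications. ICLR 2025; arXiv:2405.13351.
- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
- [Tan19] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.

## A Preliminaries

Each SQ operation takes $\tilde O(1)$ time. With QRAM, so do its coherent version and the inverse and controlled forms of that version; sampling becomes state preparation [KP17]. The center indices are kept in an array and a search tree in the same memory.

Throughout, $\eta=(2kd\zeta)^{-K_1}$ for a sufficiently large constant $K_1$, and $L=O(\log(2kd))$.

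### A.1 Coins for distances

Let $r_i=\|v_i\|^2+\|c_1\|^2$ and $\pi_i=r_i/\sum_{i'}r_{i'}$. This is a mixture of the row-norm distribution and the uniform distribution, so it can be sampled in $\tilde O(1)$ time. An index with $r_i=0$ is a center, is never drawn, and is ignored below.

**Lemma 1.** *Given $i$ and $j$, a coin of bias $a_{ij}$ can be flipped in $\tilde O(1)$ time, classically or coherently, where*
$$a_i:=\min_ja_{ij}=\frac{D^2(v_i,C)}{12r_i}.$$
*Consequently $\mu:=\sum_i\pi_ia_i=1/(12\beta)$, and $s_i=\sqrt{a_i}\ge1/(5\zeta)$ whenever $v_i$ is not a center.*

*Proof.* Write $v=v_i$. Let $c=c_j$ if $\|c_j\|^2\le5r_i$, and $c=c_1$ otherwise. In the latter case $\|c_j\|>2\|v\|+\|c_1\|$ by Cauchy–Schwarz. So $c_j$ is farther from $v$ than $c_1$ is, and the replacement preserves the minimum distance. In both cases $\|v\|^2+\|c\|^2\le6r_i$.

If $v=c=0$, output tails. Otherwise sample a coordinate $t$ with probability proportional to $v(t)^2+c(t)^2$, and output heads with probability
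$$\frac{(v(t)-c(t))^2}{2(v(t)^2+c(t)^2)}\cdot\frac{\|v\|^2+\|c\|^2}{6r_i}\le1.$$
The bias is $\|v-c\|^2/(12r_i)$. The last claim follows from $r_i\le2\zeta^2$. ∎

### A.2 Comparing with the distance to the closest center

**Lemma 2.** *For $\theta\ge0$ and $0<h\le1$ there is a routine $\mathsf{Test}(i,\theta,h)$ that accepts with probability at least $1-\eta$ if $s_i\ge\theta$, and at most $\eta$ if $s_i\le\theta-h$. It runs classically in time $\tilde O(k/h^2)$, or as a unitary controlled on $i$ in time $\tilde O(\sqrt k/h)$. In both cases its acceptance probability can be computed exactly from $a_{i1},\dots,a_{ik}$ with $\mathrm{poly}(k,1/h,\log(1/\eta))$ arithmetic operations.*

*Proof.* Classically, flip each coin $n=\lceil4h^{-2}\ln(2k/\eta)\rceil$ times. Accept if every empirical frequency $\hat a_j$ satisfies $\sqrt{\hat a_j}>\theta-h/2$. The relative entropy between coins of biases $x$ and $a$ is at least $(\sqrt x-\sqrt a)^2$. So the Chernoff bound gives
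$$\Pr\big[|\sqrt{\hat a_j}-\sqrt{a_{ij}}|\ge h/2\big]\le2e^{-nh^2/4}\le\eta/k.$$
The acceptance probability is a product of binomial tails.

For the quantum version, we recall amplitude estimation [BHMT02]. Given a coherent coin of bias $a=\sin^2\varphi$ and a power of two $J$, it uses the coin $O(J)$ times and returns $y\in\{0,\dots,J-1\}$ with probability
$$\frac12\sum_\pm\Big|\frac1J\sum_{l=0}^{J-1}e^{2\mathrm il(\pm\varphi-\pi y/J)}\Big|^2.$$
With probability at least $8/\pi^2$, the estimate $\sin(\pi y/J)$ is within $\pi/J$ of $\sqrt a$. Take the least such $J>2\pi/h$, compare the estimate with $\theta-h/2$, and take the majority of $O(\log(1/\eta'))$ repetitions. This *gap test* separates $\sqrt a\ge\theta$ from $\sqrt a\le\theta-h$ with error $\eta'$. Its acceptance probability is an explicit function of $a$ alone.

Now form a new coin. Choose $j$ uniformly, run the gap test on coin $(i,j)$ with $\eta'=1/(8k)$, and show heads if it rejects. The new bias is at most $1/(8k)$ if $s_i\ge\theta$, and at least $1/(2k)$ if $s_i\le\theta-h$. Apply a second gap test to this coin, with threshold $(2k)^{-1/2}$, gap $(8k)^{-1/2}$ and error $\eta$, and negate the answer. The acceptance probability is obtained by evaluating the explicit functions at the two levels. ∎

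We say that a test *errs* if it rejects although $s_i\ge\theta$, or accepts although $s_i\le\theta-h$.

**Lemma 3.** *With probability at least $1-2L\eta$, no test in $\mathsf{Compare}(i,u)$ errs. In that case the answer is yes if and only if $u<s_i$, and round $\ell\le L+1$ is reached only if $|u-s_i|<4\cdot2^{-\ell}$.*

*Proof.* The first claim is a union bound. In any round, $\theta\le u<\theta+h$. If the first test accepts, then $s_i>\theta+h>u$. If the second rejects, then $s_i<\theta\le u$. Otherwise $\theta-h<s_i<\theta+2h$. Then $|u-s_i|<2h$, which is the claim for the next round. For round $1$ the claim is trivial. ∎

The worst-case cost of $\mathsf{Compare}$ is $\tilde O(\mathrm{poly}(k,d))$. By the choice of $\eta$, runs containing an error add only $\tilde O(1)$ to its expected cost. We omit them from the time bounds below.

### A.3 Removing the remaining error

The next lemma adapts the second reduction of [GLMP24].

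**Lemma 4.** *Suppose a procedure proposes index $i$ with probability $c\,\pi_ig_i$ and otherwise fails, where $c$ does not depend on $i$. Suppose also that $|g_i-a_i|\le(2L+1)\eta$, and that $g_i$ can be computed from $a_{i1},\dots,a_{ik}$ with $\mathrm{poly}(k,d,\zeta,\log(1/\eta))$ operations. Then, with $\tilde O(1)$ additional expected time, we can output each $i$ with probability exactly $(1-\varepsilon)c\,\pi_ia_i$ and otherwise fail. Here $\varepsilon=25\zeta^2(2L+1)\eta\le1/2$.*

*Proof.* Discard $i$ if it is a center, since then $a_i=0$. Otherwise $|g_i-a_i|\le\varepsilon a_i$ by Lemma 1, so
$$1-2\varepsilon\le(1-\varepsilon)a_i/g_i\le1.$$
Draw $U$ uniformly from $[0,1]$ and keep $i$ if $U\le(1-\varepsilon)a_i/g_i$. If $U\le1-2\varepsilon$, this requires no computation. With the remaining probability $2\varepsilon$, read $v_i$ and the centers and compute $a_i$ and $g_i$. For large $K_1$ the expected cost is $\tilde O(1)$. ∎

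## B Quantum $D^2$-Sampling (proof of Theorem 1)

Set $L=\lceil\log_2(2kd)\rceil$. Fix an integer $M\ge0$ with $3^M\le2\zeta$. Divide $[0,1]$ into bands $I_m=(3^{-m},3^{-m+1}]$ for $1\le m\le M$, and $I_{M+1}=[0,3^{-M}]$. Under the density $2u$ their masses are $\omega_m=8\cdot9^{-m}$ for $m\le M$, and $\omega_{M+1}=9^{-M}$.

### B.1 Filtering without bias

Let $\mathcal A_0$ prepare
$$|\psi_0\rangle=\sum_{i,m}\sqrt{\pi_i\omega_m}\,|i\rangle|m\rangle|\mathrm{live}\rangle,$$
with work registers suppressed. For $m\le M$, the unitary $F_m$ acts as the identity unless the band register equals $m$. In that case it runs $\mathsf{Test}(i,3^{-m},3^{-m}/2)$ on its own work registers, and flips the last qubit to "dead" if the test rejects.

Let $t_m(i)$ be the acceptance probability of this test, and put $t_{M+1}(i)=1$. Let $\Pi$ project onto "live". Define $|\psi_m\rangle=F_m|\psi_{m-1}\rangle$ and $P_m=\|\Pi\psi_m\|^2$.

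Since $t_l(i)\le\eta$ unless $9^{-l}<4a_i$, a geometric sum gives $\sum_{l\le m}\omega_lt_l(i)\le36a_i+\eta$. The bands after $m$ have total mass $9^{-m}$, and $\eta\le\mu$. Therefore
$$P_m\le9^{-m}+37\mu.\tag{1}$$

Define recursively
$$\mathcal B_m=F_m\mathcal A_{m-1},\qquad\mathcal A_m=\mathcal B_m(2|0\rangle\langle0|-I)\mathcal B_m^\dagger(I-2\Pi)\mathcal B_m.$$

**Lemma 5.** *$\mathcal A_M$ runs in time $\tilde O(3^M\sqrt k)$, and $\Pi\mathcal A_M|0\rangle=\lambda_M\Pi|\psi_M\rangle$ for a real number $\lambda_M$. If $M=0$ or $37\mu\le9^{-M}$, then $\lambda_M^2\ge9^M/(2M+1)$.*

*Proof.* The circuits use $\tilde O(1)$ qubits. Their costs satisfy $T_m\le3T_{m-1}+\tilde O(3^m\sqrt k)$, which gives the time bound.

We show by induction that $\mathcal A_m|0\rangle$ equals $\lambda_m\Pi|\psi_m\rangle$ plus a dead vector supported on bands at most $m$. This holds for $m=0$ with $\lambda_0=1$. The unitary $F_m$ fixes all vectors supported on bands below $m$. Hence the live part of $\mathcal B_m|0\rangle$ is $\lambda_{m-1}\Pi|\psi_m\rangle$, and its dead part is supported on bands at most $m$. If the live part has squared norm $p$, a Grover iteration multiplies it by $3-4p$ and multiplies the dead part by $1-4p$. This completes the induction, with
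$$\lambda_m=\lambda_{m-1}(3-4\lambda_{m-1}^2P_m).$$

Suppose $37\mu\le9^{-M}$. Then (1) gives $P_m\le2\cdot9^{-m}$ for $m\le M$. So $\kappa_m=\lambda_m/3^m$ satisfies, inductively,
$$0<\kappa_{m-1}\big(1-\tfrac8{27}\kappa_{m-1}^2\big)\le\kappa_m\le\kappa_{m-1}\le1.$$
Since $(1-y)^{-2}\le1+4y$ for $0\le y\le8/27$, we get $\kappa_m^{-2}\le\kappa_{m-1}^{-2}+2$. Thus $\kappa_M^{-2}\le2M+1$. ∎

### B.2 One attempt

An *attempt of depth $M$* runs $\mathcal A_M$ and measures $i$, $m$ and the last qubit. It fails if that qubit is dead. Otherwise it draws $u\in I_m$ with density $2u/\omega_m$ and runs $\mathsf{Compare}(i,u)$ with quantum tests. If the answer is yes, it proposes $i$ and applies Lemma 4. If the answer is no, it fails.

**Lemma 6.** *An attempt of depth $M$ takes expected time $\tilde O(3^M\sqrt k)$. It outputs each $i$ with probability exactly $(1-\varepsilon)\lambda_M^2\pi_ia_i$.*

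*Proof.* By Lemma 5, index $i$ is proposed with probability $\lambda_M^2\pi_ig_i$, where
$$g_i=\sum_{m=1}^{M+1}t_m(i)\int_{I_m}2u\,\Pr[\mathsf{Compare}(i,u)=\text{yes}]\,du.$$
If $u\in I_m$ and $u<s_i$, then $t_m(i)\ge1-\eta$. Together with Lemma 3, this gives $|g_i-a_i|\le(2L+1)\eta$. The probability in the integrand is constant between consecutive points of $2^{-L}\mathbb Z\cup\{s_i\}$, and Lemma 2 lets us compute it. So Lemma 4 applies.

In every band, $u$ has density at most $2\cdot3^M$. By Lemma 3, round $\ell$ is reached without an error with probability $O(3^M2^{-\ell})$. That round costs $\tilde O(2^\ell\sqrt k)$. This includes round $L+1$, because $2^L\ge kd$. Summing over rounds and adding the cost of $\mathcal A_M$ proves the time bound. ∎

### B.3 The sampler

*Proof of Theorem 1.* Work in epochs $e=0,1,2,\dots$. In epoch $e$, make $3^{e-M}$ independent attempts of depth $M$ for each $M\le e$ with $3^M\le2\zeta$. Return the first output. Every attempt outputs $i$ with probability proportional to $\pi_ia_i$, and the order of attempts is fixed in advance. So the returned index has exactly the $D^2$ distribution.

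Let $M_*$ be the largest $M\ge0$ with $37\mu\le9^{-M}$, or $0$ if there is none. Then $9^{M_*}\mu>1/333$ and $3^{M_*}=O(\sqrt\beta)$. Also $3^{M_*}\le2\zeta$, because $\mu\ge1/(48\zeta^2)$. By Lemmas 5 and 6, an attempt of depth $M_*$ succeeds with probability at least $q=1/(666(2M_*+1))$.

Hence an epoch $e>M_*$ is entered with probability at most $\exp(-q\,3^{e-1-M_*})$. Once entered, epoch $e$ has expected cost $\tilde O(3^e\sqrt k)$. The total expected time is $\tilde O(3^{M_*}\sqrt k/q)=\tilde O(\sqrt{\beta k})$. ∎

## C Quantum Inspired $D^2$-Sampling (proof of Theorem 2)

### C.1 Exact sampling

Set $L=\lceil\frac12\log_2(2d)\rceil$. An attempt draws $i\sim\pi$ and $u$ with density $2u$, and runs $\mathsf{Compare}(i,u)$ with classical tests. If the answer is yes, it proposes $i$ and applies Lemma 4. The hypotheses of that lemma hold as in Lemma 6 with $M=0$. So an attempt outputs $i$ with probability $(1-\varepsilon)\pi_ia_i$, and repeating until success gives an exact sample.

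Fix $i$ and put $h=2^{-\ell}$. Round $\ell\le L+1$ costs $\tilde O(k/h^2)$. It is reached without an error with probability at most
$$\Pr[|u-s_i|<4h]\le16h(s_i+4h).$$
Summing over rounds, the expected cost given $i$ is $\tilde O(k(1+s_i\sqrt d))$. By Jensen's inequality, $\sum_i\pi_is_i\le\sqrt\mu$. The expected number of attempts is at most $2/\mu$. By Wald's identity, the expected total time is
$$\tilde O\big(k(1+\sqrt{\mu d})/\mu\big)=\tilde O\big(k(\beta+\sqrt{\beta d})\big).$$

### C.2 Approximate sampling

If $\delta<d^{-1/2}$, the exact sampler is already fast enough. Otherwise put $\alpha=\delta/8$. We discard centers and omit the correction of Lemma 4. In $\mathsf{Compare}$, we remove the limit $L$ and the final step, and instead return no upon entering a round $\ell$ with
$$4\cdot2^{-\ell}\le\alpha\max\{u,1/(5\zeta)\}.$$
There are then at most $L'=O(\log(\zeta/\delta))$ rounds.

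Let $i$ be a non-center and suppose no test errs. A yes implies $u<s_i$. If $u<s_i$ and the answer is no, then the new rule was applied, so $s_i-u<4\cdot2^{-\ell}\le\alpha s_i$. The probability $g_i$ of a yes therefore satisfies
$$(1-\alpha)^2a_i-2L'\eta\le g_i\le a_i+2L'\eta.$$
By the choice of $\eta$, we have $g_i/a_i\in[1-3\alpha,1+\alpha]$. After normalization, every output probability is within a factor $1\pm\delta$ of its target.

In an error-free run, the tests at resolution $h$ are executed only if $|u-s_i|<4h$ and $u<4h/\alpha$. This has probability at most $64h^2/\alpha$, so each round has expected cost $\tilde O(k/\delta)$. Runs with an error cost at most $\tilde O(k\zeta^2d)$ and are again negligible. Since $O(\beta)$ attempts suffice in expectation, the theorem follows. ∎

## D A Gaussian Correlation Inequality (proof of Theorem 5)

Write $\mathrm{KL}$ for relative entropy with natural logarithms. We use two classical facts.

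**Fact 1** ([Tal96], with the optimal map of [Bre91]). *If $\mathrm{KL}(\nu\|\gamma)<\infty$, there is a map $S$ such that, for $G\sim\gamma$, the vector $S(G)$ has law $\nu$ and $\mathbb E\|S(G)-G\|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.*

**Fact 2** ([Geb41]; in any dimension by the Hermite expansion). *If $(G,H)\sim\gamma_\rho$ and $f,g\in L^2(\gamma)$, then $|\mathrm{Cov}(f(G),g(H))|\le|\rho|\sqrt{\mathrm{Var}f(G)\,\mathrm{Var}\,g(H)}$.*

*Proof of Theorem 5.* We may assume that $A$ and $B$ have positive measure. Put $h=\ln\frac1{\gamma(A)\gamma(B)}$. Let $m_A$ and $m_B$ be the means of $\gamma$ conditioned on $A$ and on $B$.

Take $(G,H)\sim\gamma_\rho$. By Fact 1, there are $X=G+\xi$ and $Y=H+\chi$ with these two conditional laws, where $\xi$ is a function of $G$, $\chi$ is a function of $H$, and
$$\mathbb E\|\xi\|^2+\mathbb E\|\chi\|^2\le2h.\tag{2}$$
Let $\nu$ be the joint law of $(X,Y)$. It is concentrated on $A\times B$, so
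$$\ln\frac1{\gamma_\rho(A\times B)}\le\mathrm{KL}(\nu\|\gamma_\rho)=\mathrm{KL}(\nu\|\gamma_0)+\mathbb E\,\Psi(X,Y),$$
where
$$\Psi(x,y)=\ln\frac{d\gamma_0}{d\gamma_\rho}(x,y)=\frac n2\ln(1-\rho^2)+\frac{\rho^2(\|x\|^2+\|y\|^2)-2\rho\langle x,y\rangle}{2(1-\rho^2)}.$$
Since $\gamma_0$ is a product measure, $\mathrm{KL}(\nu\|\gamma_0)=h+I(X;Y)$, where $I$ denotes mutual information. By data processing, $I(X;Y)\le I(G;H)=-\mathbb E\,\Psi(G,H)$. Hence
$$\ln\frac1{\gamma_\rho(A\times B)}\le h+\mathbb E[\Psi(X,Y)-\Psi(G,H)].\tag{3}$$

Expanding the quadratic form gives
$$\begin{aligned}2(1-\rho^2)[\Psi(X,Y)-\Psi(G,H)]={}&-2\rho\langle\xi,H-\rho G\rangle-2\rho\langle\chi,G-\rho H\rangle\\&+\rho^2(\|\xi\|^2+\|\chi\|^2)-2\rho\langle\xi,\chi\rangle.\end{aligned}$$
The vector $H-\rho G$ is centered and independent of $G$, so the first term has mean zero. By symmetry, so does the second. The third has mean at most $2\rho^2h$ by (2).

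For the fourth term, note that $\mathbb E\xi=m_A$ and $\mathbb E\chi=m_B$. Applying Fact 2 to each coordinate, then Cauchy–Schwarz and (2), we get
$$|\mathbb E\langle\xi,\chi\rangle-\langle m_A,m_B\rangle|\le|\rho|\sqrt{\mathbb E\|\xi\|^2\,\mathbb E\|\chi\|^2}\le|\rho|h.$$
Substituting in (3),
$$\ln\frac1{\gamma_\rho(A\times B)}\le\frac{1+\rho^2}{1-\rho^2}\,h-\frac{\rho\,\langle m_A,m_B\rangle}{1-\rho^2}.$$
Averaging this inequality over $\rho$ and $-\rho$ cancels the last term and proves the theorem. ∎

**Corollary 2.** *Let $\mathcal Q$ be a finite partition of $\mathbb R^n\times\mathbb R^n$ into measurable product sets, and let $\mathcal E$ be a union of its parts. If $\rho^2\le1/3$, then*
$$\gamma_0(\mathcal E)-\frac{\gamma_\rho(\mathcal E)+\gamma_{-\rho}(\mathcal E)}2\le3\rho^2\sum_{Q\in\mathcal Q}\gamma_0(Q)\ln\frac1{\gamma_0(Q)}.$$

*Proof.* The exponent in Theorem 5 is at most $1+3\rho^2$. By the AM–GM inequality and $e^{-z}\ge1-z$, each part $Q$ of positive measure satisfies
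$$\frac{\gamma_\rho(Q)+\gamma_{-\rho}(Q)}2\ge\gamma_0(Q)^{1+3\rho^2}\ge\gamma_0(Q)\Big(1-3\rho^2\ln\frac1{\gamma_0(Q)}\Big).$$
Sum over the parts contained in $\mathcal E$. ∎

## E Row-Wise Data Structures (proof of Theorem 3)

### E.1 The hard datasets

By the Gilbert–Varshamov bound, there are unit vectors $z_1,\dots,z_k\in\{\pm t^{-1/2}\}^t$ at pairwise distance at least $1$, with $t=O(\log k)$. Given vectors $x,y_2,\dots,y_k\in\mathbb R^{d-2t}$ of a common norm $R\ge1$, form the following $3k$ points:

- the *centers* $c_1=(0,0,0)$ and $c_j=(y_j,z_j,0)$ for $2\le j\le k$;
- the *anchors* $(0,0,z_i)$ for $i\in[k]$;
- the *targets* $(x,0,z_i)$ for $i\in[k]$.

**Lemma 7.** *All pairwise distances lie in $[1,2\sqrt{R^2+1}]$. A $D^2$-sample is a target with probability*
$$f(W)=\frac{2+W}{3+W},\qquad\text{where } W=\min\Big\{R^2-1,\ \min_{j\ge2}\|x-y_j\|^2\Big\}.$$

*Proof.* Any two points differ by at least $1$ in some block. Their squared distance is at most $4R^2$ in the first block and at most $4$ in the other two together. Each anchor has $D^2=1$. Each target has $D^2=\min\{R^2+1,\ 2+\min_j\|x-y_j\|^2\}=2+W$. ∎

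### E.2 The lower bound

Let $n=d-2t-1$, which is at least $d/2$ for large $K$. For standard Gaussian vectors $G,H_2,\dots,H_k\in\mathbb R^n$, set
$$x=\big(\mathrm{sign}(G)/\sqrt n,\ \sqrt2\big),\qquad y_j=\big(\mathrm{sign}(H_j)/\sqrt n,\ \sqrt2\big).$$
Then $R^2=3$, so every outcome is a valid input with $\zeta=4$. The norms do not depend on the outcome.

Put $Z_j=\langle\mathrm{sign}(G),\mathrm{sign}(H_j)\rangle/n$ and $Z=\max\{0,Z_2,\dots,Z_k\}\le1$. Then $W=2-2Z$, and
$$\frac45-f(W)=\frac{2Z}{5(5-2Z)}\in\Big[\frac{2Z}{25},\ Z\Big].\tag{4}$$

Fix $j\ge2$. Under $\Pr_\tau$, let $(G,H_j)\sim\gamma_\tau$, with the other Gaussian vectors and the sampler's randomness independent. Note that $\Pr_0$ does not depend on $j$. Let $\mathcal E$ be the event that the sampler outputs a target, and define
$$\Delta=\Pr\nolimits_0[\mathcal E]-\tfrac12\big(\Pr\nolimits_\rho[\mathcal E]+\Pr\nolimits_{-\rho}[\mathcal E]\big).$$
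We take $\sigma=\sqrt{2\ln k/n}$ and $\rho=100(\sigma+2\delta)$. The constants $K$ and $\delta_0$ are chosen so that $\rho$ is below a small absolute constant.

**The second difference is large.** Under $\Pr_0$, each $Z_l$ is sub-Gaussian with variance proxy $1/n$. The standard maximal inequality gives $\mathbb E_0Z\le\sigma$. Also
$$\mathbb E_\rho Z\ge\mathbb E_\rho Z_j=\tfrac2\pi\arcsin\rho\ge\rho/2,\qquad\mathbb E_{-\rho}Z\ge0.$$
By (4) and the accuracy of the sampler,
$$\Delta\ge\rho/50-\sigma-2\delta=\rho/100.\tag{5}$$

**Few probes make it small.** Let $T_j$ be the number of probes into the table of $c_j$. Fix the shared seed, the sampler's randomness, and all $H_l$ with $l\ne j$. The execution is now determined by the signs of $G$ and $H_j$. For almost every such fixing, it halts on all of these finitely many inputs.

The *record* of an execution lists the addresses and contents of its probes into the table of $c_j$, followed by the indicator of $\mathcal E$. A pair $(G,H_j)$ produces a given record exactly when both of the following hold.

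- The table of $c_j$ has the listed contents at the listed addresses. This depends only on $H_j$.
- When given those contents, the sampler probes precisely those addresses of that table and halts with the listed indicator. This depends only on $G$.

So the records partition $\mathbb R^n\times\mathbb R^n$ into product sets, and $\mathcal E$ is a union of parts. Records have a prefix-free encoding of length $(2w+1)T_j+2$ bits, and their entropy is at most the expected length. Applying Corollary 2 and averaging over the fixed variables gives
$$\Delta\le3\rho^2\big((2w+1)\,\mathbb E_0T_j+2\big).\tag{6}$$

Since $\rho$ is small, (5) and (6) imply $\mathbb E_0T_j=\Omega(1/(w\rho))$. This holds for each $j=2,\dots,k$ under the same input distribution. Summing over $j$, some input requires $\Omega(k/(w\rho))$ expected probes, which is the claimed bound.

**The statement for $k$-means++.** Use the six-point dataset with $k=2$, for which $\|V\|_F^2=14$ and $\|c_2\|^2=4$. Let $\mathcal E$ be the event that the three chosen points are $c_1$, then $c_2$, then a target. Under $k$-means++ it has probability
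$$\tfrac16\cdot\tfrac4{14}\cdot f(W)=f(W)/21.$$
With $\rho=100(\sigma+42\delta)$, the argument for (5) gives $\Delta\ge\rho/2100$. Inequality (6) is unchanged, and the bound follows. ∎

## F Optimality of the Algorithms (proof of Theorem 4)

We use the datasets of Lemma 7 with
$$x=\frac R{\sqrt n}\mathbf 1,\qquad y_j=\frac R{\sqrt n}(\mathbf 1-2b_j),\qquad b_j\in\{0,1\}^n,$$
padded with zeros if necessary. They are valid whenever $2\le R\le\zeta/3$. Write $W_j=\|x-y_j\|^2=4R^2|b_j|/n$, where $|b_j|$ is the Hamming weight.

The magnitudes of all entries are fixed. So an SQ query reveals at most one bit of the $b_j$, and a QRAM query can be simulated with $O(1)$ quantum queries to these bits.

### F.1 Sample-query access

Take $R=\zeta/3$, $n=d-2t\ge d/2$ and $p=1/(4R^2)$, so that $W_j=|b_j|/(np)$. Fix $j\ge2$. Under $\Pr_\tau$ all bits are independent. Those of $b_j$ have bias $p(1-\tau)$, and the others have bias $p$. Define $\mathcal E$ and $\Delta$ as before, now with $\sigma=\sqrt{2\ln k/(np)}$ and $\rho=100(\sigma+2\delta)$. The hypotheses on $d$ and $\delta$ ensure $\rho\le1/2$.

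For $\lambda\ge0$ we have $\mathbb E_0e^{\lambda(1-W_l)}\le e^{\lambda^2/(2np)}$. The maximal inequality then gives $\mathbb E_0(1-W)_+\le\sigma$. Since $f(W)\ge\frac34-(1-W)_+$, we obtain $\mathbb E_0f(W)\ge\frac34-\sigma$.

The function $f$ is increasing and concave, so $f(W)\le\frac34+(W_l-1)/16$ for every $l\ge2$. Use $l=j$ under $\Pr_\rho$. Use some $l\ne j$ under $\Pr_{-\rho}$, which is possible since $k\ge3$. This yields
$$\Delta\ge\rho/32-\sigma-2\delta\ge\rho/50.$$

For an upper bound on $\Delta$, consider an execution that sees $n_1$ ones and $n_0$ zeros at distinct positions of $b_j$. Its likelihood under $\Pr_\tau$, relative to $\Pr_0$, is $\Lambda_\tau=(1-\tau)^{n_1}(1+q\tau)^{n_0}$, where $q=p/(1-p)$. Since $\Lambda_\rho\Lambda_{-\rho}\le1$,
$$\frac{\Lambda_\rho+\Lambda_{-\rho}}2\ge\sqrt{\Lambda_\rho\Lambda_{-\rho}}\ge\Lambda_\rho\Lambda_{-\rho}\ge1-\rho^2(n_1+q^2n_0).$$
Let $T_j=n_0+n_1$. Under $\Pr_0$, each newly read bit has conditional bias $p$. So $\mathbb E_0n_1=p\,\mathbb E_0T_j$ and $\mathbb E_0n_0=(1-p)\,\mathbb E_0T_j$. It follows that
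$$\Delta\le\rho^2\,\mathbb E_0[n_1+q^2n_0]=\rho^2q\,\mathbb E_0T_j\le2p\rho^2\,\mathbb E_0T_j.$$
Hence $\mathbb E_0T_j\ge1/(100p\rho)=\Omega(\zeta^2/(\sigma+\delta))$. Since $\sigma=O(\zeta\sqrt{\log k/d})$, summing over $j$ proves part 1.

### F.2 QRAM access

Take $n=\lfloor4\zeta^2/9\rfloor$ and $R=\sqrt n/2$, so that $W_j=|b_j|$. A target is sampled with probability $2/3$ if some $b_j$ is zero, and with probability at least $3/4$ otherwise.

Suppose a sampler with $\delta\le1/100$ makes at most $Q$ expected queries on every input. Run it a large constant number of times, aborting after a large constant multiple of $Q$ queries in total. By Markov's inequality, this computes
$$\bigwedge_{j=2}^k\ \bigvee_{l=1}^n b_j(l)$$
with bounded error and $O(Q)$ queries. Every read-once formula on $m$ variables has bounded-error quantum query complexity $\Omega(\sqrt m)$ [BS04]. Therefore $Q=\Omega(\sqrt{(k-1)n})=\Omega(\zeta\sqrt k)$. ∎
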